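# BEST POSSIBLE BOUNDS ON INTERVALS FOR THE EMPIRICAL DISTRIBUTION FUNCTION OF INDEPENDENT RANDOM VECTORS WITH A PRODUCT AVERAGE

Claude

*Autonomous unpublished manuscript*

Consider $N$ independent random vectors in $\mathbb R^k$, with $k$ fixed, whose continuous df's have an average equal to the product of its marginals. The best linear lower bound for the empirical measure of intervals is determined by the largest mass $\Delta_N$ of an open interval without observations. For $k=2$ the least attainable size of $\Delta_N$ is shown to be $(c+o(1))\log N/(N\log\log N)$, where $c$ is the constant of the minimal dispersion problem for deterministic point sets. For $k\ge3$ the choice of the df's has asymptotically no effect: $N\Delta_N-\log N-3(k-1)\log\log N$ always has the same Gumbel limit. Under the same hypothesis, and for $k\ge2$, the best factor in an oscillation inequality of van Zuijlen (1982) is found asymptotically. It is the same for every choice of the df's.

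*AMS 2020 subject classifications.* Primary 62G30; secondary 60D05, 60G70, 11K38.

*Key words and phrases.* Empirical distribution function, non-i.i.d. vectors, linear bounds, dispersion, stratified sampling.

## 1. Introduction.

Fix a dimension $k$. Let $X_1,\dots,X_N$ be independent random vectors in $\mathbb R^k$ with continuous distribution functions (df's) $F_{1N},\dots,F_{NN}$. We call such a list of df's an *array*. Write $\mathbb F_N$ for the empirical df, $\bar F_N=N^{-1}\sum_nF_{nN}$ for the average, and $\mathbb F_N\{\cdot\}$, $\bar F_N\{\cdot\}$ for the corresponding measures. An *interval* is a product of $k$ intervals of the line. We denote by $\mathscr P_N$ the class of arrays for which

$$\bar F_N\ \text{ is the product of its }k\text{ marginal df's.}\tag{1.1}$$

No condition is put on the dependence within an individual $X_n$. The class contains the i.i.d. uniform sample on the unit cube. It also contains every *stratified sample*, in which one point is drawn uniformly from each of $N$ disjoint subsets of the cube of volume $1/N$. Throughout,

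$$L=\log N,\qquad \ell=\log\log N.$$

Van Zuijlen (1982) obtained bounds for $\mathbb F_N$ which hold for all arrays at the cost of a factor $L$. His Corollaries 2.6 and 2.8 give linear lower bounds on quadrants with slope $(KL)^{-1}$, and his Theorem 3.2 bounds the standardized oscillation on an interval by $KL$. Under (1.1), his Corollary 2.4 improves the slope in Corollary 2.6 to the order $1/\ell$. We ask how much of the factor $L$ can be removed on *intervals* when (1.1) holds and the array is chosen as favourably as possible.

Define

$$\Delta_N=\sup\{\bar F_N\{I\}: I\text{ an open interval},\ \mathbb F_N\{I\}=0\}.\tag{1.2}$$

An open interval with $j$ observations can be cut into at most $j+1$ open intervals with none. Hence $(N\Delta_N)^{-1}$ is the largest slope $\beta$ for which

$$\mathbb F_N\{I\}+N^{-1}\ge\beta\,\bar F_N\{I\}\qquad\text{for all open intervals }I.\tag{1.3}$$

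On the line the choice of the array is decisive. An i.i.d. sample has $N\Delta_N\sim L$, while equal consecutive strata give $N\Delta_N\le2$.

For points in the cube, $\Delta_N$ is known as the dispersion. In the i.i.d. case its expectation has order $L/N$; see Hinrichs, Krieg, Kunsch and Rudolf (2020), and Deheuvels, Einmahl, Mason and Ruymgaart (1988) for strong laws for multivariate spacings. Janson (1987) proved a Gumbel law for empty sets of a fixed shape, and Dumitrescu and Jiang (2013) found the expected number of maximal empty boxes. For a general array in $\mathscr P_N$, the only lower bounds known to us are those of order $1/N$ which hold for all point sets (Aistleitner, Hinrichs and Rudolf (2017), Bukh and Chao (2022)). For the discrepancy, stratification is known to help in every dimension, even by a power of $N$; see Pausinger and Steinerberger (2016), Kiderlen and Pausinger (2021) and Doerr (2022).

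Section 2 shows that the linear bound (1.3) behaves differently. In the plane the best array in $\mathscr P_N$ gains a factor of order $\ell$ over the i.i.d. sample, and we identify the constant with that of the deterministic dispersion problem (Theorem 2.2). For $k\ge3$ all arrays in $\mathscr P_N$ give the same limit law (Theorem 2.3). In Section 3 we determine the best factor in van Zuijlen's Theorem 3.2, for every array in $\mathscr P_N$ and every $k\ge2$.

Transforming each coordinate by the corresponding marginal of $\bar F_N$ leaves our statistics almost surely unchanged. We therefore assume in the proofs that $\bar F_N$ is uniform on $[0,1]^k$. Let $\mu_n$ be the law of $X_n$, let $|A|$ be the volume of a Borel subset $A$ of the cube, and put $S(A)=N\mathbb F_N\{A\}$. Then

$$\textstyle\sum_{n=1}^N\mu_n(A)=N|A|,\qquad\text{and in particular}\quad\mu_n(A)\le N|A|.\tag{1.4}$$

All $O$- and $o$-terms are uniform over $\mathscr P_N$. Rectangles and boxes are parallel to the axes unless we say otherwise.

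## 2. Linear lower bounds on intervals.

Let $d(n)$ be the infimum, over all sets of $n$ points in the unit square, of the largest area of an open rectangle in the square that avoids the set.

**THEOREM 2.1** (Aistleitner, Hinrichs and Rudolf; Bukh and Chao; Kritzinger and Wiart). *The limit $c=\lim_{n\to\infty}n\,d(n)$ exists, and $1.5<c<1.9$.*

PROOF. Lemma 1 of Aistleitner, Hinrichs and Rudolf (2017) states that $d(n)\ge(m+1)d(m)/(n+m+1)$ for all $m,n$, which gives the existence of the limit. The lower bound is due to Bukh and Chao (2022) and the upper bound to Kritzinger and Wiart (2021). □

We shall not need the value of $c$. Next we collect three elementary estimates. Put $\sigma(U)=\sum_n\mu_n(U)^2$.

**LEMMA 2.1.** *For Borel subsets $U,T$ of the cube,*

$$P(S(U)=0)\le e^{-N|U|},\qquad P(S(U)=0,\ S(T)>0)\le eN|T|\,e^{-N|U|},\tag{2.1}$$

$$P(S(U)=0)\ge e^{-N|U|-\sigma(U)}\qquad\text{if }\sigma(U)\le\tfrac14.\tag{2.2}$$

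*For finitely many disjoint Borel sets $R_i$ and any $r$,*

$$P(S(R_i)>r\text{ for all }i)\le\textstyle\prod_iP(S(R_i)>r).\tag{2.3}$$

PROOF. We have $P(S(U)=0)=\prod_n(1-\mu_n(U))$, and the second probability in (2.1) is at most $\sum_n\mu_n(T)\prod_{m\ne n}(1-\mu_m(U))$. Now use (1.4), the inequality $1-p\le e^{-p}$, and $1-p\ge e^{-p-p^2}$ for $p\le\frac12$. Inequality (2.3) holds because a sum of independent multinomial vectors is negatively associated (Joag-Dev and Proschan (1983)). □

The lower bounds below have a common source. By (1.4), each $\mu_n$ is spread over a volume of at least $1/N$, so it can be concentrated in small boxes of only a few shapes. We exploit this by averaging over the dyadic shapes of a given volume, a device that goes back to Roth (1954).

### Part A: *The plane.*

**THEOREM 2.2.** *Let $k=2$ and $\varepsilon\in(0,1)$. For all sufficiently large $N$ the following statements hold.*

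(a) *Every array in $\mathscr P_N$ satisfies*

$$P\big(N\Delta_N\le(c-\varepsilon)L/\ell\big)\le\exp(-N^{1-\varepsilon}).\tag{2.4}$$

(b) *There are $N$ disjoint Borel subsets of the unit square, each of area $1/N$, such that every open rectangle in the square of area at least $(c+\varepsilon)L/(N\ell)$ contains one of them. The corresponding stratified sample has $N\Delta_N\le(c+\varepsilon)L/\ell$ with probability one.*

PROOF OF (a). Choose $A\ge3$ such that $d(r)>(c-\varepsilon)/(r-2)$ for all integers $r\ge A$. Choose the integer $m$ so that

$$\tau=N2^{-m}\ell/L\in[A,2A),$$

and put $r=\lceil\tau\rceil+1$. By scaling, a rectangle of area $2^{-m}$ with at most $r$ observations contains an empty open rectangle of area at least

$$d(r)2^{-m}>(c-\varepsilon)2^{-m}/\tau=(c-\varepsilon)L/(N\ell).$$

So it suffices to find a rectangle of area $2^{-m}$ with at most $r$ observations.

For $j=0,\dots,m$ let $\mathscr D_j$ be the partition of the square into $2^m$ cells of width $2^{-j}$ and height $2^{j-m}$. For $R\in\mathscr D_j$ and $R'\in\mathscr D_{j'}$, (1.4) gives

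$$\mu_n(R\cap R')\le N2^{-m-|j-j'|}.\tag{2.5}$$

Say that $R$ *holds* the index $n$ if $\mu_n(R)>\frac34$. If $R$ and $R'$ both hold $n$, the left side of (2.5) exceeds $\frac12$, so

$$|j-j'|\le\log_2(2N2^{-m})=(1+o(1))\,\ell/\log2.$$

There are $m+1=(1+o(1))L/\log2$ partitions. In one of them, therefore, the number of indices held by some cell is at most

$$(1+o(1))N\ell/L=(\tau+o(1))2^m\le r2^m.$$

At least $2^m/(r+1)$ cells of this partition hold at most $r$ indices.

Let $R$ be such a cell. Since $1-p\ge e^{-2p}$ on $[0,\frac34]$, the observations whose indices are not held by $R$ all avoid $R$ with probability at least $\exp(-2N2^{-m})$. Thus $P(S(R)\le r)\ge e^{-4AL/\ell}$. By (2.3), the probability in (2.4) is at most

$$\exp\big(-2^m(r+1)^{-1}e^{-4AL/\ell}\big)=\exp(-N^{1-o(1)}).\qquad\square$$

PROOF OF (b). We construct a pattern of small tiles that serves one range of shapes, superimpose stretched copies of it, and then make the tiles disjoint. Fix $\eta\in(0,\frac12)$, let $N$ be large, and put

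$$a=\lfloor L/\ell^2\rfloor,\qquad M=a^2,\qquad K=6/\eta,\qquad\rho=a/K^2.$$

*Step 1. The pattern.* By Theorem 2.1 there is a set of at most $\lceil(1+\eta)cM^2/a\rceil$ points in $(0,M)^2$ that meets every open rectangle of area $a$ in this square. Mark the square $[i,i+1)\times[j,j+1)$, where $0\le i,j<M$, if it contains one of these points, or if $i=0$ or $j=0$. Repeat the marking with period $M$ in both directions, and let $U\subset\mathbb R^2$ be the union of the marked squares. Its density $\theta$ satisfies

$$\theta\le(1+2\eta)c/a.\tag{2.6}$$

Every open rectangle of area $a$ meets $U$, because it either lies within one period square or meets the boundary of one.

For every $x$ the function $1_U(x,\cdot)$ has period $M$ and is constant on the intervals $[j,j+1)$. Hence, for all $x_0,y_0$,

$$\int_{x_0}^{x_0+M^2}1_U\Big(x,y_0+\frac xM\Big)dx=\int_{x_0}^{x_0+M}\sum_{i=0}^{M-1}1_U\Big(x,y_0+\frac xM+i\Big)dx=\theta M^2.$$

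So $U$ occupies exactly the proportion $\theta$ of any segment of slope $1/M$ and length $M(M^2+1)^{1/2}$. The same computation applies in the perpendicular direction.

Rotate the pattern through the angle $\arctan(1/M)$ so that these two directions become horizontal and vertical. The rotated pattern has two properties.

(i) A horizontal or vertical segment of length $s$ meets it in a set of length at most $\theta(s+2M^2)$.

(ii) Every open rectangle with both sides at least $K$ and with area at least $a(1-\eta)^{-2}$ contains a whole marked square.

Property (i) follows from the computation above. To prove (ii), let the sides be $s$ and $t$. Then $(s-6)(t-6)\ge(1-\eta)^2st\ge a$, so we can choose $s'\in[1,s-6]$ and $t'\in[1,t-6]$ with $s't'=a$. Turn the concentric $s'\times t'$ rectangle about its centre so that it is aligned with the pattern. It then meets a marked square. Since $s',t'\le a$, none of its points has moved by more than $a/M\le1$. The marked square thus lies within distance $1+\sqrt2<3$ of the unturned $s'\times t'$ rectangle, and hence inside the given rectangle.

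*Step 2. Stretched copies.* Put

$$q=\Big\lceil\frac L{\log\rho}\Big\rceil,\qquad D=9+(1+\eta)q\theta,\qquad v=\frac{aD}{N(1-\eta)^2},$$

and for $i=0,\dots,q-1$ let $u_i=v\rho^i/K$ and $h_i=D/(Nu_i)$. A *tile of class $i$* is an image of a rotated marked square under $(x,y)\mapsto(u_ix,h_iy)$ that lies in the unit square. Each tile has area $D/N$, and tiles of the same class are disjoint.

Consider an open rectangle of area $v$ in the unit square. Its width $w$ lies in $[v,1]$, and $v\rho^q\ge vN\ge1$. So $Ku_i\le w\le K\rho u_i$ for some $i$. Its preimage under the $i$th map has area $a(1-\eta)^{-2}$ and width in $[K,a/K]$, and therefore height at least $K$. By (ii), the rectangle contains a tile.

Moreover $a=o(L/\ell)$ and $q\sim L/\ell$, so (2.6) gives

$$Nv\le\Big(\frac{(1+\eta)(1+2\eta)}{(1-\eta)^2}\,c+o(1)\Big)\frac L\ell.\tag{2.7}$$

*Step 3. Making the tiles disjoint.* Let $\kappa(x)$ be the number of tiles containing $x$, and let $Q$ be a tile of class $i$. Suppose that $j\le i-5$. By (i), a horizontal section of $Q$ of length $s$ meets the tiles of class $j$ in length at most $\theta(s+2M^2u_j)$. The vertical extent of $Q$ is at most $\sqrt2h_i$, and $u_jh_i=\rho^{j-i}|Q|$. So the tiles of class $j$ cover a part of $Q$ of area at most

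$$\theta|Q|(1+3M^2\rho^{-5})\le(1+\eta)\theta|Q|,$$

where we used $M^2\rho^{-5}=K^{10}/a\to0$. For $j\ge i+5$ the same bound follows from vertical sections. Each of the at most nine other classes covers an area at most $|Q|$. Thus $\int_Q\kappa\le D|Q|$, and by the Cauchy–Schwarz inequality

$$\int_Q\frac1\kappa\ge\frac{|Q|}D=\frac1N.\tag{2.8}$$

The tiles cut the square into finitely many atoms. Divide each covered atom into parts of equal area, one for each tile containing it. By (2.8) each tile receives an area of at least $1/N$, and we retain a subset of area exactly $1/N$. The retained sets are disjoint, so there are at most $N$ of them. Divide the rest of the square into further sets of area $1/N$. Every open rectangle of area at least $v$ contains one of the retained sets. In view of (2.7), it remains to take $\eta$ small. □

**COROLLARY 2.1.** *For $k=2$, the infimum of $E\Delta_N$ over $\mathscr P_N$ is $(c+o(1))L/(N\ell)$. The same is true of the infimum over stratified samples.*

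PROOF. Combine (a) and (b). □

### Part B: *Three or more dimensions.*

In dimension $k$ there are about $L^{k-1}$ dyadic shapes of a given volume. The next lemma says that one observation can be concentrated in only about $\ell^{k-1}$ of them. Let $X_n'$ be an independent copy of $X_n$, denote coordinates by superscripts, and for $j\in\mathbb Z^k$ put

$$\Gamma(j)=\textstyle\sum_nP\big(|X_n^{(i)}-X_n'^{(i)}|\le2^{-j_i},\ i=1,\dots,k\big).$$

**LEMMA 2.2.** *Let $k\ge2$ and let $m$ be an integer with $1\le N2^{-m}\le L^2$. Then*

$$\textstyle\sum_{j_1+\dots+j_k=m}\Gamma(j)=O(N\ell^{k-1}).$$

PROOF. Fix $n$, and put $t_i=-\log_2|X_n^{(i)}-X_n'^{(i)}|$ and $T=\sum_it_i-m$. If $\sum_ij_i=m$ and $j_i\le t_i$ for all $i$, then $t_i-T\le j_i\le t_i$ for all $i$. So there are at most $(1+T_+)^{k-1}$ such vectors $j$.

For $0<z\le1$, the set $\{u\in[0,1]^k:\prod_iu_i\le z\}$ has volume

$$z\textstyle\sum_{i<k}(\log z^{-1})^i/i!\le z(1+\log z^{-1})^{k-1}.$$

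Conditioning on $X_n'$ and using (1.4), we obtain for $s\ge0$

$$P(T\ge s)\le2^kN2^{-m-s}(1+m+s)^{k-1}=O\big(L^{k+1}(1+s)^{k-1}2^{-s}\big).$$

Splitting the expectation at $s=(k+2)\log_2L$ gives $E(1+T_+)^{k-1}=O(\ell^{k-1})$. Now sum over $n$. □

**THEOREM 2.3.** *Let $k\ge3$ and $x\in\mathbb R$. As $N\to\infty$, uniformly over the arrays in $\mathscr P_N$,*

$$P\big(N\Delta_N\le L+3(k-1)\ell+x\big)\to\exp\Big(-\frac{e^{-x}}{(k-1)!}\Big).\tag{2.9}$$

PROOF. Take an arbitrary sequence of arrays. We shall count the empty boxes that cannot be enlarged, in the spirit of Aldous (1989) and Dumitrescu and Jiang (2013), and apply the method of moments. Fix a small $\varepsilon>0$ and put

$$C=L+3(k-1)\ell+x,\qquad M=\lceil L/\varepsilon\rceil,\qquad\omega=\ell^2.$$

Implied constants may depend on $k$, $x$, $\varepsilon$ and the order of the moment. In factors written $1+O(\varepsilon)$ the constant depends on $k$ only, and $N$ is assumed large.

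*Step 1. Grid boxes.* A *grid interval* of class $j\ge0$ is an open subinterval of $(0,1)$ whose endpoints are multiples of the *step* $2^{-j}/M$ and whose length is $r$ steps, where $M\le r<2M$. A *grid box* is a product of $k$ grid intervals, with classes $j_i$ and lengths of $r_i$ steps. Let $\Delta_N'$ be the largest volume of an empty grid box.

Given an interval with length in $[2^{-j},2^{1-j})$, round its endpoints inwards to multiples of $2^{-j}/M$. The result is a grid interval of class $j$ or $j+1$. Hence

$$(1-2/M)^k\Delta_N\le\Delta_N'\le\Delta_N.\tag{2.10}$$

For $t\ge C$ we count the grid boxes $B$ with $t<N|B|\le t+1$.

- The sum $\sum_ij_i$ takes $O(1)$ values, each $O(L)$. So there are $O(L^{k-1})$ choices of $j=(j_1,\dots,j_k)$.
- Changing one $r_i$ by 1 changes $N|B|$ by at least $t/(2M)$. So $j$ and any $k-1$ of the $r_i$ leave $O(1)$ choices for the last one, and there are $O(L^{k-1})$ choices of $(r_1,\dots,r_k)$.
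- The number of positions is at most $\prod_i(2^{j_i}M)=O(M^kN/t)=O(NL^{k-1})$.

The total is $O(NL^{3(k-1)})=O(e^C)$. With $w(B)=e^{-N|B|}$ it follows that

$$\textstyle\sum_{N|B|>C+y}w(B)=O(e^{-y}),\qquad y\ge0.\tag{2.11}$$

*Step 2. Exceptional boxes.* Let $B^+$ be $B$ enlarged by one step at each face. Call a grid box with $N|B|>C$ *exceptional* if at least one of the following holds:

(E1) $N|B|>C+\ell$;

(E2) some $r_i$ lies outside $[M+3\omega,\,2M-3\omega]$;

(E3) some $j_i<\ell$;

(E4) $B$ touches the boundary of the cube;

(E5) $\sigma(B^+)>L^{-1/2}$.

We claim that

$$\textstyle\sum_{B\text{ exceptional}}w(B)=o(1).\tag{2.12}$$

For (E1) this follows from (2.11). For the other conditions it suffices to show that they concern only $o(e^C)$ boxes with $t<N|B|\le t+1$, uniformly for $C\le t\le C+\ell$. Conditions (E2), (E3) and (E4) reduce the count in Step 1 by factors $O(\omega/L)$, $O(\ell/L)$ and $O(1/L)$ respectively.

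For (E5), fix $j$ and the $r_i$. The sides of $B^+$ are at most $2^{2-j_i}$, and a given point lies in $B^+$ for at most $(2M+1)^k$ positions of $B$. Since $\sigma(B^+)=\sum_nP(X_n\in B^+,X_n'\in B^+)$, the sum of $\sigma(B^+)$ over all positions is at most

$$(2M+1)^k\,\Gamma(j_1-2,\dots,j_k-2).$$

Summing over the $r_i$ and then, by Lemma 2.2, over $j$, we get $O(NL^{2k-1}\ell^{k-1})$. So (E5) holds for $O(NL^{2k-1/2}\ell^{k-1})$ boxes. This is $o(NL^{3k-3})$ because $k\ge3$, and (2.12) follows.

Let $\mathscr B$ be the set of grid boxes with $N|B|>C$ that are not exceptional. Each $B\in\mathscr B$ has $2k$ *slabs*, the sets gained by moving one face outwards by one step. Let $A_B$ be the event that $B$ is empty and each of its slabs contains an observation, and put $W=\sum_{B\in\mathscr B}1_{A_B}$.

If $W>0$, then $N\Delta'_N>C$. Conversely, suppose that $N\Delta_N'>C$ and that no exceptional box is empty. A largest empty grid box $B$ then lies in $\mathscr B$. Its one-step extensions are grid boxes, since (E2) and (E4) fail, so they are not empty. Thus $A_B$ occurs, apart from a null event. By (2.1) and (2.12),

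$$P(N\Delta_N'\le C)=P(W=0)+o(1).\tag{2.13}$$

*Step 3. The intensity.* Put

$$\pi(B)=w(B)\prod_{i=1}^k\big(1-e^{-N|B|/r_i}\big)^2,\qquad\lambda_N=\sum_{B\in\mathscr B}\pi(B).$$

By (2.12) we change $\lambda_N$ by $o(1)$ if we sum instead over all grid boxes with $C<N|B|\le C+\ell$ and all $j_i\ge\ell$. For these boxes $\pi(B)=(1+O(\varepsilon))w(B)\prod_i(L/r_i)^2$. For given side lengths $s_1,\dots,s_k$ the number of positions is

$$(1+o(1))\textstyle\prod_i(r_i/s_i)=(1+o(1))(N/L)\prod_ir_i.$$

Hence

$$\lambda_N=(1+O(\varepsilon))\,NL^{2k-1}\sum_{s_1,\dots,s_k}\frac{e^{-Ns_1\cdots s_k}}{r_1\cdots r_k}+o(1).$$

The last sum is a Riemann sum for the measure $\prod_ids_i/s_i$. Indeed, the intervals $[s,s(1+1/r))$ belonging to the grid lengths of class at least $\ell$ partition $(0,2^{1-\lceil\ell\rceil})$, and each has $ds/s$-measure $(1+o(1))/r$. On each product cell that occurs, $t=N\prod_is_i$ varies by at most $2k\varepsilon$. In the variables $\log(1/s_i)$ the level sets of $t$ are simplices, so for $C\le t\le C+\ell+2k\varepsilon$ the image measure of $t$ is

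$$\frac{(L-O(\ell))^{k-1}}{(k-1)!}\,\frac{dt}t.$$

The sum therefore equals $(1+O(\varepsilon))L^{k-2}e^{-C}/(k-1)!$, and

$$\lambda_N=(1+O(\varepsilon))\,e^{-x}/(k-1)!.\tag{2.14}$$

*Step 4. Pairs of boxes.* Call $B,B'\in\mathscr B$ *linked* if $N|B^+\cap B'^+|\ge1/L$. Since $N|B^+|$ and $N|B'^+|$ are at most $2L$, corresponding sides of $B^+$ and $B'^+$ then intersect and have lengths within a factor $2L^2$. So each box is linked to at most $L^{O(1)}$ boxes.

Call $B'$ *near* to $B$ if each endpoint of each of its sides is within $\omega$ steps of the corresponding endpoint for $B$, the steps being those of $B$. Since (E2) fails, the two boxes then have the same classes. So the relation is symmetric, and each box is near to at most $(2\omega+1)^{2k}$ boxes. We need two facts.

First,

$$N|B'\setminus B|\ge\varepsilon\omega/5\qquad\text{if }B'\text{ is not near to }B.\tag{2.15}$$

This is clear for disjoint boxes. Otherwise put $\gamma=\omega/(2M)$. There are corresponding sides $I$ and $I'$ for which $|I\setminus I'|$ or $|I'\setminus I|$ is at least $\gamma|I|$. In the first case $|B\setminus B'|\ge\gamma|B|$, and in the second $|B'\setminus B|\ge\gamma|B'|/2$. The volumes of $B$ and $B'$ differ by at most $\ell/N$. In both cases, therefore, $N|B'\setminus B|\ge\gamma C/2-\ell\ge\varepsilon\omega/5$.

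Second, if $B\ne B'$ are near, there is a set $T$ with

$$N|T|=O(\omega/L),\qquad A_B\cap A_{B'}\subset\{S(T)>0\}.\tag{2.16}$$

Indeed, one of the boxes, say $B'$, extends at least one step beyond some face of the other. Take for $T$ the part of the slab of $B$ at this face that is not in $B'$. It makes up a proportion at most $2k\omega/M$ of the slab, whose volume is $O(1/N)$.

*Step 5. Factorial moments.* Fix $\nu\ge1$. The $\nu$th factorial moment of $W$ is the sum of $P(A_{B_1}\cap\dots\cap A_{B_\nu})$ over ordered tuples of distinct boxes in $\mathscr B$.

Suppose first that no two boxes of the tuple are linked. By inclusion–exclusion over the slabs, the probability is a signed sum of $2^{2k\nu}$ terms $P(S(U)=0)$. Here $U=\bigcup_iU_i$, and $U_i$ is the union of $B_i$ and some of its slabs. We have $N|U|=\sum_iN|U_i|+O(1/L)$. Since (E5) fails, we also have $\sigma(U)\le\nu\sum_i\sigma(B_i^+)\le\nu^2L^{-1/2}$. By (2.1) and (2.2) each term equals $(1+o(1))\prod_ie^{-N|U_i|}$. Consequently

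$$P(A_{B_1}\cap\dots\cap A_{B_\nu})=\textstyle\prod_i\pi(B_i)+o\big(\prod_iw(B_i)\big),$$

uniformly in the tuple. In the expansion of $\lambda_N^\nu$, the tuples with a linked or repeated pair contribute at most $L^{O(1)}e^{-C}=o(1)$. By (2.11), the tuples without linked pairs thus contribute $\lambda_N^\nu+o(1)$ to the factorial moment.

For the other tuples, form the graph on $\{1,\dots,\nu\}$ whose edges are the linked pairs, and choose a root box in each component. There are $O(1)$ graphs and choices of root indices. The roots are pairwise unlinked, so their union $V$ satisfies

$$e^{-N|V|}=O\big(\textstyle\prod_{\text{roots}}w(B)\big).$$

By (2.11), the sum of this product over all possible root boxes is $O(1)$. There are two cases.

If some linked pair $B,B'$ is not near, choose $B$ as the root of its component. Then $B'$ is not linked to any other root. The event requires $V\cup B'$ to be empty, so by (2.1) and (2.15) its probability is $O(e^{-\varepsilon\omega/5}\prod_{\text{roots}}w)$. The roots leave $L^{O(1)}$ choices for the tuple. These tuples contribute at most $L^{O(1)}e^{-\varepsilon\ell^2/5}=o(1)$.

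If all linked pairs are near, apply (2.16) to one of them. The event requires $S(V)=0$ and $S(T)>0$, so by (2.1) its probability is $O(\omega L^{-1}\prod_{\text{roots}}w)$. The roots now leave only $\omega^{O(1)}$ choices for the tuple. These tuples contribute at most $\omega^{O(1)}/L=o(1)$.

Thus the $\nu$th factorial moment is $\lambda_N^\nu+o(1)$ for every $\nu$. Along any subsequence on which the bounded sequence $\lambda_N$ converges, $W$ is therefore asymptotically Poisson. By (2.13) and (2.14),

$$P(N\Delta_N'\le C)=\exp\big(-(1+O(\varepsilon))e^{-x}/(k-1)!\big)+o(1).$$

The same holds with $x-3k\varepsilon$ in place of $x$. By (2.10), for large $N$,

$$P(N\Delta_N'\le C-3k\varepsilon)\le P(N\Delta_N\le C)\le P(N\Delta_N'\le C).$$

Let $N\to\infty$ and then $\varepsilon\to0$. □

REMARK 2.1. The hypothesis $k\ge3$, rather than $k\ge2$, was used only for (E5). For an i.i.d. sample $\sigma(B^+)\le N|B^+|^2=O(L^2/N)$ for the boxes concerned, so (2.9) holds for i.i.d. samples in the plane as well. Also, (2.1), (2.10) and (2.11) show that $N\Delta_N\le L+3\ell+O_P(1)$ for all planar arrays in $\mathscr P_N$. In the plane, then, the best arrays have $N\Delta_N\sim cL/\ell$ and the worst have $N\Delta_N\sim L$.

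## 3. The oscillation of the multivariate empirical df.

For an interval $I$ with $\bar F_N\{I\}\ge1/N$ put

$$\Omega_N(I)=\big(N/\bar F_N\{I\}\big)^{1/2}\,\sup_{J}\big|\mathbb F_N\{J\}-\bar F_N\{J\}\big|,$$

where $J$ runs over the intervals contained in $I$. Theorem 3.2 of van Zuijlen (1982) states, for $k=2$ and $\delta\ge0$, that $P(\Omega_N(I)>K(\delta)L)\le N^{-1-\delta}$ for all such $I$ and all arrays.

The upper bound in the next theorem is a routine application of Bennett's inequality; see Einmahl (1987) for the i.i.d. theory. The point of the theorem is that the lower bound holds for every array in $\mathscr P_N$. This is false for $k=1$, where equal consecutive strata give $\Omega_N(I)\le2$.

**THEOREM 3.1.** *Let $k\ge2$ and $b>0$. As $N\to\infty$, uniformly over the arrays in $\mathscr P_N$,*

$$\sup_{I:\ \bar F_N\{I\}\ge1/N}P\big(\Omega_N(I)>bL/\ell\big)=N^{-b+o(1)}.\tag{3.1}$$

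PROOF. For the upper bound let $t=N|I|\in[1,N]$, and divide each side of $I$ into $\lceil t\rceil$ equal parts. At most $(t+2)^{2k}$ boxes have their faces on the resulting grid. Up to their boundaries, every $J\subset I$ lies between two such boxes, the inner one possibly void, whose volumes differ by at most $2k/N$. Put $y=bL/\ell-2k$ and $g(u)=(1+u)\log(1+u)-u$. Each count is a sum of independent indicators with total variance at most $t$, so Bennett's (1962) inequality gives

$$P(\Omega_N(I)>bL/\ell)\le2(t+2)^{2k}\exp\big(-t\,g(yt^{-1/2})\big).\tag{3.2}$$

The function $g(u)/u^2$ is decreasing. If $t\le y^2$, then $t\,g(yt^{-1/2})\ge g(y)=(b+o(1))L$ and $(t+2)^{2k}=N^{o(1)}$. If $t>y^2$, then $t\,g(yt^{-1/2})\ge g(1)y^2$, and (3.2) decreases faster than any power of $N$. This proves the upper bound.

For the lower bound choose $m$ with $1\le N2^{-m}<2$. Use the partitions $\mathscr D_j$ of Part A in the first two coordinates, leaving the other coordinates undivided. Then (2.5) still holds. Put $q=\lfloor L^{1/2}\rfloor$ and $h=\lfloor m/q\rfloor$, and consider only the $q$ values $j=h,2h,\dots,qh$.

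Let $H_{nj}$ be the union of the cells $R\in\mathscr D_j$ with $\mu_n(R)>L^{-2}$. There are at most $L^2$ such cells, so (2.5) gives $\mu_n(H_{nj}\cap H_{nj'})\le2L^42^{-h}$ for $j\ne j'$. By Bonferroni's inequality, for large $N$,

$$\textstyle\sum_j\mu_n(H_{nj})\le1+q^2L^42^{-h}\le2.$$

Summing over $n$, we find among the $q2^m$ cells one cell $R$ for which

$$\textstyle\sum_{n:\ \mu_n(R)>L^{-2}}\mu_n(R)\le2N/(q2^m)\le4/q.$$

Take an interval $I\subset R$ with $N|I|=1$, and consider only the indices $n$ with $\mu_n(R)\le L^{-2}$. The numbers $p_n=\mu_n(I)$ are at most $L^{-2}$, and their sum lies in $[1-4/q,\,1]$. Let $r=\lfloor bL/\ell\rfloor+2$. The probability that exactly $r$ of these observations fall in $I$ is at least

$$\prod_n(1-p_n)\sum_{n_1<\dots<n_r}p_{n_1}\cdots p_{n_r}\ \ge\ \frac{e^{-2}}{r!}\Big(1-\frac4q-\frac r{L^2}\Big)^r=N^{-b+o(1)}.$$

On this event $\Omega_N(I)\ge r-1>bL/\ell$. □

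**COROLLARY 3.1.** *Let $k\ge2$, $\delta\ge0$ and $b>0$, and consider the statement*

$$P\big(\Omega_N(I)\le bL/\ell\big)\ge1-N^{-1-\delta}\quad\text{for every interval }I\text{ with }\bar F_N\{I\}\ge1/N.$$

*For all sufficiently large $N$ it holds for every array in $\mathscr P_N$ if $b>1+\delta$, and for no array in $\mathscr P_N$ if $b<1+\delta$.*

PROOF. Immediate from (3.1). □

REMARK 3.1. *Applications.* Suppose that the cube is to be searched with a stratified sample, so that no large box is missed. In the plane, Theorem 2.2 provides strata that are asymptotically optimal and that improve on the i.i.d. sample by the factor $(1+o(1))\ell/c$. Even these strata leave the factor in Corollary 3.1 unchanged. For $k\ge3$ and fixed $p\in(0,1)$, Theorem 2.3 shows that the $p$-quantile of $N\Delta_N$ is

$$L+3(k-1)\ell-\log((k-1)!)-\log\log(1/p)+o(1)$$

for every choice of strata, exactly as for an i.i.d. sample.
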